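# A Complete Rule for Causal Inference from Unfaithful DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider what a best-fitting directed acyclic graph (DAG) says about causation when some variables are hidden. Such a DAG need not be faithful to the distribution. Claassen and Heskes (2012) gave a criterion for reading from it the *absence* of one causal relation, and checked their full set of rules by computer up to five nodes. We characterize, for any number of nodes, exactly which causal relations a system with a given optimal DAG can have. This yields a sound and complete rule for the *presence* of causal relations, and for every Boolean combination of presence and absence. The rule also applies to the local optima found by greedy search. Deciding whether an optimal DAG implies that one variable causes another turns out to be coNP-complete, even for bounded degree. Hence no complete rule runs in polynomial time unless P = NP.

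## 1 Introduction: Causes from a Best-Fitting DAG

A causal system is commonly described by a DAG, in which $x\Rightarrow y$ means that a directed path of positive length leads from $x$ to $y$. Often only a subset $\mathbf V$ of $n$ variables is observed. The separations and the *causal relation* $\Rightarrow$ on $\mathbf V$ are then captured by a *maximal ancestral graph* (MAG) $\mathcal M$ (Richardson and Spirtes, 2002). We assume that the distribution is Markov and faithful to $\mathcal M$, and that there is no selection bias.

DAGs are much easier to score than MAGs, so it is attractive to fit a DAG over $\mathbf V$ regardless. We first recall what such a fit delivers.

Write $\mathcal M\le\mathcal G$ if every separation in $\mathcal G$ holds in $\mathcal M$, and use the same notation between DAGs. A DAG $\mathcal G$ with $\mathcal M\le\mathcal G$ is a **uDAG** for $\mathcal M$: it can represent the distribution, but may be unfaithful to it. The DAGs with the same separations as $\mathcal G$ form its class $[\mathcal G]$. An edge is *compelled* if it has the same direction in all of them. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family, and $P(v)$ for its parents along compelled edges.

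Let variable $v$ have *multiplicity* (number of states) $r_v\ge2$, and put $r(S)=\prod_{v\in S}r_v$. The number of free parameters is

$$\dim_r(\mathcal G)=\sum_v (1-1/r_v)\,r(\mathrm{fa}(v)).$$

A uDAG $\mathcal G$ is **$r$-optimal** if no uDAG has fewer parameters. It is **inclusion-optimal** if every uDAG $\mathcal H\le\mathcal G$ lies in $[\mathcal G]$. In the large-sample limit the Bayesian score is maximized by an $r$-optimal uDAG, and Greedy Equivalence Search (GES) returns an inclusion-optimal one (Chickering and Meek, 2002).

**Earlier inference rules**

Bouckaert (1995) and Peña (2007) gave criteria for reading **dependencies** from a DAG that may be unfaithful. Mani et al. (2006) obtained a **causal** conclusion from DAG scores: if the four-node Y structure scores best, its last edge is causal.

The closest work is the **BCCD algorithm** of Claassen and Heskes (2012). It uses a precomputed mapping from optimal uDAGs to statements such as $z\not\Rightarrow x$ and $(z\Rightarrow x)\vee(z\Rightarrow y)$. Their Lemma 5 says that $x\not\Rightarrow y$ can be inferred exactly when the class has no potentially directed path from $x$ to $y$. For presence they refer to a criterion in a supplement, which we have not consulted. They report from exhaustive enumeration that their rules are sound and complete up to five nodes.

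**Hybrid methods** use the adjacencies and colliders of a fitted class, and then run further independence tests (Ogarrio et al., 2016; Ramsey et al., 2025). Ghosh et al. (2026) study how confounding of a pair changes the posterior over linear Gaussian DAGs. To our knowledge, none of this work determines all the causal conclusions that follow from an optimal uDAG alone.

## 2 What Confounding Can Explain

An edge $w\to v$ of a fitted DAG may be non-causal for two reasons. First, $w$ and $v$ may be confounded. Second, $w$ may be a parent of some $u$ that is confounded with $v$, so that conditioning on $u$ connects $w$ to $v$. In either case, $v$ inherits the whole family of the node it is confounded with. Moreover, if $u$ is confounded with two later nodes, then one of those inherits the family of the other.

▶ We therefore record confounding as a forest of nested families, delete the edges this forest explains, and read causes from what is left.

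**Definition 1 (Nesting).** In a DAG $\mathcal H$, node $v$ is a *host* of $u$ if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$. A **nesting** is a partial map $\varphi$ that sends each node in its domain to one of its hosts. We write $u\lhd v$ if $v=\varphi^k(u)$ for some $k\ge1$.

Note that $u\lhd v$ implies $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$.

**Definition 2 (Core).** An edge $w\to v$ of $\mathcal H$ is *excused* by $\varphi$ if

1. $w\lhd v$, or
2. $w\in\mathrm{pa}(u)$ for some $u\in P(v)$ with $u\lhd v$.

Deleting all excused edges leaves the **core**, denoted $\mathrm{core}(\mathcal H,\varphi)$.

**Definition 3 (Candidate).** A **candidate** for $\mathcal G$ is a triple $(\mathcal H,\varphi,\mathcal E)$, where $\mathcal H\in[\mathcal G]$, $\varphi$ is a nesting of $\mathcal H$, and $\mathcal E$ is a DAG with

$$\mathrm{core}(\mathcal H,\varphi)\subseteq\mathcal E\subseteq\mathcal H .$$

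Its *model* $\mathcal M(\mathcal H,\varphi,\mathcal E)$ consists of $\mathcal E$ and an edge $u\leftrightarrow v$, standing for a hidden common parent, for every pair $u\lhd v$.

**Theorem 1.** For a DAG $\mathcal G$ and a binary relation $\prec$ on $\mathbf V$, the following are equivalent:

- (a) $\prec$ is the causal relation of a MAG for which $\mathcal G$ is $r$-optimal, for some $r$;
- (b) $\prec$ is the causal relation of a MAG for which $\mathcal G$ is inclusion-optimal;
- (c) $\prec$ is the causal relation of $\mathcal E$, for some candidate $(\mathcal H,\varphi,\mathcal E)$ for $\mathcal G$.

If $r$ is prescribed in (a), the relations obtained are exactly those of the candidates for whose model $\mathcal G$ is $r$-optimal.

Version (a) is the one needed for a mapping that is computed once and reused across data sets, as in BCCD. Version (b) applies to the output of GES.

**Example 1.** Let $\mathcal G$ have edges $x\to z\to b\to t$, $z\to t$ and $d\to t$. The compelled edges are those into $t$. Since $\{z\}$ is a minimal separator of $x$ and $t$, a faithful reading would give $(z\Rightarrow x)\vee(z\Rightarrow t)$. But the nesting $\varphi(x)=z$, $\varphi(b)=t$ has core $\{z\to b,\ d\to t\}$, so the statement fails in the model $x\leftrightarrow z\to b\leftrightarrow t\leftarrow d$.

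In contrast, $(z\Rightarrow x)\vee(z\Rightarrow b)$ holds in every core. An edge from $z$ to $x$ or $b$ can only be excused by clause 1. If $\mathcal H$ contains $x\to z\to b$ or its reverse, the last node is not a host of $z$. If it contains $x\leftarrow z\to b$, then $z\lhd x$ and $z\lhd b$ together would force $x$ and $b$ to be adjacent.

## 3 From Hidden Structure to Cores and Back

This section proves Theorem 1. After two preparatory steps, we extract a candidate from a given system (§3.3), realize every candidate (§3.4), and connect the two kinds of optimality (§3.5).

We let $\mathcal M$ be any *acyclic directed mixed graph*: it has directed and bidirected edges, possibly both between the same pair, and no directed cycle. Every MAG considered here is such a graph. Conversely, for any such graph and any subset of its nodes, there is a MAG on that subset with the same separations and causal relation there (Richardson and Spirtes, 2002, §4). So the wider class does not change the theorem.

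The set $\mathrm{An}(S)$ consists of $S$ and its ancestors in $\mathcal M$, and $S$ is *ancestral* if $\mathrm{An}(S)=S$. The *districts* of $S$ are the connected components of the bidirected graph induced on $S$. The *closure* $\mathrm{cl}(C)$ consists of $C$ and all its parents in $\mathcal M$. The symbol $\perp$ denotes separation in $\mathcal M$, while pa and fa refer to the DAG under discussion.

We use four standard facts.

**F1** (Richardson, 2003). Let $A=\mathrm{An}(X\cup Y\cup Z)$. The *augmented graph* on $A$ joins two nodes if both lie in the closure of one district of $A$. Then $X\perp Y\mid Z$ iff $Z$ separates $X$ from $Y$ in this undirected graph.

**F2** (Pearl, 1988). Fix a topological order of a DAG. Its *local statements* say that each node is independent of its other predecessors given its parents. A semi-graphoid that contains these statements contains all separations of the DAG. Separation in $\mathcal M$, restricted to any subset of nodes, is a semi-graphoid.

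**F3** (Chickering, 1995, 2002). An edge $u\to v$ is *covered* if $\mathrm{fa}(u)=\mathrm{pa}(v)$. Reversing it preserves the class and $\dim_r$. If $\mathcal G\le\mathcal H$ are DAGs, then $\mathcal H$ is reached from $\mathcal G$ through a sequence of DAGs by covered reversals and edge additions. Hence $\dim_r(\mathcal G)\le\dim_r(\mathcal H)$, with equality iff $\mathcal H\in[\mathcal G]$.

**F4** (Andersson et al., 1997). The non-compelled edges divide $\mathbf V$ into connected *chain components*. These are chordal and contain no compelled edge. All nodes $v$ of a component $K$ have the same set $P(v)=P_K$. The members of $[\mathcal G]$ arise by orienting each component acyclically and without v-structures.

Such an orientation of a chordal graph can begin with any clique, in any order. (Cliques need not be maximal.) So the families of $y\in K$ in the members of $[\mathcal G]$ are exactly the sets $P_K\cup Q$, with $Q$ a clique and $y\in Q\subseteq K$. We call these the *possible families* of $y$.

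Each node of $P_K$ is a parent of all of $K$, so no member has a directed path from $K$ to $P_K$. In particular, for any nesting,

$$u\in P(v)\ \text{ and }\ u\lhd v\quad\Longrightarrow\quad \mathrm{fa}(u)\subseteq P(v).\tag{1}$$

### 3.1 Recognizing inclusion-optimality

**Lemma 1.**

(i) Let $A$ be ancestral, let $y\in A$ have no child in $A$, and let $C$ be its district in $A$. Then $y\perp A\setminus\mathrm{cl}(C)\mid\mathrm{cl}(C)\setminus\{y\}$.

(ii) Let $C\subseteq W$ induce a connected bidirected graph, and let $x\ne y$ lie in $\mathrm{cl}(C)\cap W$. Then $x\not\perp y\mid W\setminus\{x,y\}$.

*Proof.* Apply F1. In (i), $y$ lies in the closure of no other district, so its neighbours in the augmented graph are $\mathrm{cl}(C)\setminus\{y\}$. In (ii), $C$ lies within one district of $\mathrm{An}(W)$, so $x$ and $y$ are joined. □

The next test follows the argument of Chickering and Meek (2002).

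**Lemma 2.** A uDAG $\mathcal G$ is inclusion-optimal iff $x\not\perp y\mid W\setminus\{x,y\}$ for every node $y$, every possible family $W$ of $y$, and every $x\in W\setminus\{y\}$.

*Proof.* $\mathcal G$ fails to be inclusion-optimal iff some member of $[\mathcal G]$ remains a uDAG after the deletion of an edge. For the forward direction, take the last addition in a sequence from F3 that leads from a strictly smaller uDAG to $\mathcal G$. The converse is immediate.

Deleting $x\to y$ from a uDAG leaves a uDAG iff $x\perp y\mid\mathrm{pa}(y)\setminus\{x\}$. This separation is necessary because it holds in the smaller DAG. It is sufficient by contraction and F2. □

**Lemma 3.** Let $\mathcal G$ be inclusion-optimal and $W$ a possible family of $y$. Let $A\supseteq W$ be ancestral, with $y$ having no child in $A$, and let $C$ be the district of $y$ in $A$. If $\mathrm{cl}(C)\subseteq W$, then $\mathrm{cl}(C)=W$.

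*Proof.* For $x\in W\setminus\mathrm{cl}(C)$, Lemma 1(i), decomposition and weak union give $x\perp y\mid W\setminus\{x,y\}$. This contradicts Lemma 2. □

### 3.2 DAGs from causal orders

A *causal order* $\pi$ of $\mathcal M$ is a total order in which causes precede their effects. Let $D_v$ be the district of $v$ in the prefix of $\pi$ that ends at $v$. Following Richardson (2003), define the DAG $\mathcal G_\pi$ by

$$\mathrm{fa}(v)=\mathrm{cl}(D_v).$$

It is a uDAG by Lemma 1(i) and F2, and it contains every directed edge of $\mathcal M$. If $u\in D_v$, then $D_u\subseteq D_v$ and so $\mathrm{fa}(u)\subseteq\mathrm{fa}(v)$.

In their proof sketch for Lemma 5, Claassen and Heskes (2012) assert that some member of an optimal class retains the ancestral relations of $\mathcal M$. We need a version of this as a tool, and include a proof to be self-contained.

**Lemma 4.** For every uDAG $\mathcal H$ there is a causal order $\pi$ with $\mathcal G_\pi\le\mathcal H$. In particular, every inclusion-optimal class contains some $\mathcal G_\pi$.

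*Proof.* On any prefix of a causal order $\pi$, the graphs $\mathcal M$ and $\mathcal G_\pi$ have the same augmented graph. Indeed, each $D_v$ lies in a district of the prefix, and each district equals $D_v$ for its last node $v$.

We use induction on $n$, the case $n=1$ being trivial. Let $y$ be a sink of $\mathcal H$, and let $\mathcal M'$ be the marginal of $\mathcal M$ on $\mathbf V\setminus\{y\}$. Then $\mathcal H-y$ is a uDAG for $\mathcal M'$, so $\mathcal M'$ has a causal order $\pi'$ with $\mathcal M'\le\mathcal G_{\pi'}\le\mathcal H-y$. Insert $y$ immediately before its first effect in $\pi'$, or at the end if it has none. Every cause of $y$ is a cause of each effect of $y$, so the resulting order $\pi$ is causal.

Let $S$ be either $\mathbf V$ or a prefix of $\pi'$. Then $S$ is a prefix of $\pi$, or else $S\cup\{y\}$ is a prefix of $\pi$ and $S$ contains an effect of $y$. In both cases that prefix is the set of ancestors of $S$, in $\mathcal M$ as well as in $\mathcal G_\pi$. By F1, the two graphs agree on every separation statement that involves exactly the nodes of $S$.

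Thus $\mathcal G_\pi$ satisfies the local statements of $\mathcal G_{\pi'}$, and hence by F2 all separations of $\mathcal H-y$. Taking $S=\mathbf V$, it also satisfies the local statement of $y$ in $\mathcal H$, for an order that ends at $y$. F2 now gives $\mathcal G_\pi\le\mathcal H$. □

With F3, it follows that a uDAG $\mathcal G$ is $r$-optimal iff

$$\dim_r(\mathcal G)\le\dim_r(\mathcal G_\sigma)\quad\text{for every causal order }\sigma\text{ of }\mathcal M.\tag{2}$$

### 3.3 Every system yields a candidate

**Lemma 5.** Let $\mathcal G$ be inclusion-optimal for $\mathcal M$. There is a candidate $(\mathcal H,\varphi,\mathcal E)$ for $\mathcal G$ such that $\mathcal E$ has the causal relation of $\mathcal M$, and $\mathcal M$ is a subgraph of $\mathcal M(\mathcal H,\varphi,\mathcal E)$.

*Proof.* Take $\mathcal H=\mathcal G_\pi\in[\mathcal G]$ from Lemma 4. Let $\varphi(u)$ be the first node $v\ne u$ with $u\in D_v$, if there is one. Then $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$, so $\varphi$ is a nesting.

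If $u\in D_v\setminus\{v\}$, then $\varphi(u)$ exists and comes no later than $v$. The connected set $D_{\varphi(u)}$ meets $D_v$, so $\varphi(u)\in D_v$. Iterating gives

$$u\in D_v\setminus\{v\}\quad\Longrightarrow\quad u\lhd v.\tag{3}$$

Let $\mathcal E$ consist of the edges $w\to v$ of $\mathcal H$ for which $w\Rightarrow v$ in $\mathcal M$. It contains all directed edges of $\mathcal M$, so it has the same causal relation. By (3), the endpoints of each bidirected edge of $\mathcal M$ are related by $\lhd$. It remains to show that every edge $w\to v$ of $\mathcal H$ with $w\not\Rightarrow v$ is excused.

Let $K$ be the chain component of $v$, and put

$$A=\mathrm{An}(P_K\cup\{w,v\}),\qquad W=\mathrm{fa}(v)\cap A .$$

Since $P_K\cup\{v\}\subseteq W\subseteq\mathrm{fa}(v)$, the set $W$ is a possible family of $v$. Node $v$ is last in $A$, so it has no child there, and its district $C$ in $A$ lies in $D_v$. Hence $\mathrm{cl}(C)\subseteq W$, and Lemma 3 gives $w\in\mathrm{cl}(C)$.

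If $w\in C$, then $w\lhd v$ by (3), and clause 1 applies.

Otherwise $\mathcal M$, and therefore $\mathcal H$, has an edge $w\to u$ with $u\in C$. We have $u\notin\mathrm{An}(\{v\})$ because $w\not\Rightarrow v$, and $u\notin\mathrm{An}(\{w\})$ by acyclicity. So $u\in\mathrm{An}(P_K)$. As $\mathcal H$ has no directed path from $K$ to $P_K$, we get $u\notin K$. By (3), $u\lhd v$, so $u$ is a parent of $v$ outside $K$. Thus $u\in P(v)$, and clause 2 applies. □

### 3.4 Every candidate is realized

**Lemma 6.** For every candidate for $\mathcal G$, the DAG $\mathcal G$ is an inclusion-optimal uDAG for $\mathcal M=\mathcal M(\mathcal H,\varphi,\mathcal E)$.

*Proof.* Let $\pi$ be a topological order of $\mathcal H$. It is causal for $\mathcal M$. We first check that

$$D_v=\{v\}\cup\{u:u\lhd v\}.$$

The set on the right is connected by bidirected edges. Suppose $u$ belongs to it and $z\leftrightarrow u$, with $z$ no later than $v$. If $z\lhd u$, then $z\lhd v$. If $u\lhd z$, then both $z$ and $v$ occur in the sequence $u,\varphi(u),\varphi^2(u),\dots$, so $z=v$ or $z\lhd v$. Hence the set is the whole district.

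Next, $\mathrm{cl}(D_v)=\mathrm{fa}_{\mathcal H}(v)$. The inclusion $\subseteq$ follows from $\mathcal E\subseteq\mathcal H$ and the nesting of families. For $\supseteq$, use induction along $\pi$. An edge $w\to v$ of $\mathcal H$ is in $\mathcal E$ or is excused. So $w$ is a parent of $v$ in $\mathcal M$, or $w\in D_v$, or $w\in\mathrm{fa}_{\mathcal H}(u)=\mathrm{cl}(D_u)\subseteq\mathrm{cl}(D_v)$ for some $u\lhd v$. Therefore $\mathcal H=\mathcal G_\pi$, and $\mathcal G$ is a uDAG.

Finally we apply Lemma 2. Let $W$ be a possible family of a node $y$ in component $K$, and let $x\in W\setminus\{y\}$. If $x$ and $y$ are adjacent in $\mathcal M$, no set separates them.

Otherwise, the edge $w\to v$ that joins them in $\mathcal H$ must be excused by clause 2. Its head $v$ lies in $K$, so $w\in\mathrm{pa}(u)$ for some $u\in P_K$ with $u\lhd v$. By (1), $\mathrm{fa}(u)\subseteq P_K$. In particular $w\notin K$, so $w=x$ and $v=y$. The set $D_u\cup\{y\}$ lies in $W$, is connected by bidirected edges, and has $x$ and $y$ in its closure. Lemma 1(ii) gives $x\not\perp y\mid W\setminus\{x,y\}$. □

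### 3.5 Choosing the multiplicities

For a given $r$, an inclusion-optimal uDAG need not be $r$-optimal (Chickering and Meek, 2002). The difference disappears when $r$ may vary.

**Lemma 7.** A uDAG $\mathcal G$ for $\mathcal M$ is inclusion-optimal iff it is $r$-optimal for some $r$.

*Proof.* An $r$-optimal uDAG is inclusion-optimal by F3. For the converse, assume $\mathcal G=\mathcal G_\pi$ by Lemma 4, and define $r$ backwards along $\pi$ by

$$r_v=2n\prod_{u\text{ after }v}r_u .$$

For a causal order $\sigma$ and $u\in S\subseteq\mathbf V$, let $C_\sigma(u,S)$ be the district of $u$ among the nodes of $S$ that come no later than $u$ in $\sigma$. Put

$$f_\sigma(S)=\sum_{u\in S}(1-1/r_u)\;r\big(\mathrm{cl}(C_\sigma(u,S))\big).$$

This is additive over the districts of $S$, and $f_\sigma(\mathbf V)=\dim_r(\mathcal G_\sigma)$. Below, $D_v$, pa and fa refer to $\pi$. Every district of $\mathbf V$ is some $D_v$. By (2), it thus suffices to prove $f_\pi(D_v)\le f_\sigma(D_v)$ for all $v$, which we do by induction along $\pi$.

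*The order $\pi$.* Write $D=D_v$ and $F=\mathrm{fa}(v)$. Take a longest sequence $v=c_0,\dots,c_k$ in $D$ with $\mathrm{fa}(c_{i+1})=\mathrm{pa}(c_i)$. Put $T=\{c_0,\dots,c_k\}$ and $R=\mathrm{pa}(c_k)$. Then $F=R\cup T$, and all of $R$ precedes all of $T$. The terms of $T$ telescope:

$$f_\pi(D)=r(F)-r(R)+f_\pi(D\setminus T).\tag{4}$$

The set $D\setminus T$ is the part of $D$ before $c_k$, so its districts have the form $D_u$ with $u$ before $v$. For $u\in D\setminus T$ we have $\mathrm{fa}(u)\subseteq R$, and the inclusion is strict by the choice of $k$. So $r(\mathrm{fa}(u))\le r(R)/(2n)$, and

$$f_\pi(D)<r(F)-r(R)/2.\tag{5}$$

*The order $\sigma$.* List $D$ in reverse $\sigma$-order as $u_0,u_1,\dots$, and let $U_j=\{u_0,\dots,u_{j-1}\}$. We claim that

$$U_j\subsetneq T\quad\Longrightarrow\quad\mathrm{cl}(C_\sigma(u_j,D))=F\setminus U_j.\tag{6}$$

Put $W=F\setminus U_j$ and $A=\mathrm{An}(W)$, and let $t$ be the $\sigma$-last node of $T\setminus U_j$. The edges $c_{i+1}\to c_i$ are covered, so $T$ lies in the chain component of $v$. Hence $W$ is a possible family of $t$.

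No node of $U_j\cup\{t\}$ causes a node of $R$, because of $\pi$, or a node of $T\setminus U_j$, because of $\sigma$. So $A$ avoids $U_j$, and $t$ has no child in $A$. Since $A$ lies in the $\pi$-prefix ending at $v$, the district $C$ of $t$ in $A$ satisfies $C\subseteq D\setminus U_j$ and $\mathrm{cl}(C)\subseteq F\cap A=W$. Lemma 3 gives $\mathrm{cl}(C)=W$.

In particular $u_j\in\mathrm{cl}(C)$. Being $\sigma$-last in $D\setminus U_j$, it has no child in $C$, so $u_j\in C$. From $C\subseteq D\setminus U_j\subseteq A$ we get $C=C_\sigma(u_j,D)$, which proves (6).

*Comparison.* By (6), the term of $u_j$ in $f_\sigma(D)$ is $r(F\setminus U_j)-r(F\setminus U_{j+1})$ whenever $U_j\subsetneq T$. If $U_{k+1}=T$, then (4) also holds with $\sigma$ in place of $\pi$, and the induction hypothesis finishes the step.

Otherwise, let $j\le k$ be least with $u_j\notin T$. Then $u_j\in R$, so $r_{u_j}\ge2n\,r(T)$. The terms of $u_0,\dots,u_j$ alone give

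$$f_\sigma(D)\ \ge\ r(F)-r(F\setminus U_{j+1})\ \ge\ r(F)-\frac{r(F)}{r_{u_j}}\ \ge\ r(F)-\frac{r(R)}{2n}.$$

By (5), this exceeds $f_\pi(D)$. □

*Proof of Theorem 1.* Lemma 7 shows that (a) and (b) are equivalent. Lemma 5 leads from (b) to (c), and Lemma 6 leads back.

Now prescribe $r$, and let $\mathcal G$ be $r$-optimal for $\mathcal M$. Let $\mathcal M^*$ be the model of the candidate from Lemma 5. It has the same causal relation as $\mathcal M$ and contains $\mathcal M$ as a subgraph, so every uDAG for $\mathcal M^*$ is a uDAG for $\mathcal M$. By Lemma 6, $\mathcal G$ is a uDAG for $\mathcal M^*$, and it is therefore $r$-optimal for $\mathcal M^*$. Conversely, if $\mathcal G$ is $r$-optimal for the model of a candidate, the MAG of that model is the required system. □

## 4 The Complete Mapping

A *causal statement* $L$ is a Boolean formula in atoms $x\Rightarrow y$. Say that $\mathcal G$ **entails** $L$ if $L$ holds in every MAG for which $\mathcal G$ is $r$-optimal for some $r$. Entailment *at $r$* is defined in the same way, with $r$ fixed. By Theorem 1, the following procedure decides both.

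---
**Algorithm 1** Complete uDAG mapping

**In:** DAG $\mathcal G$, statement $L$, optionally multiplicities $r$
**Out:** whether $L$ is entailed, and a counterexample if not

1. **for all** candidates $(\mathcal H,\varphi,\mathcal E)$ with $L$ false in $\mathcal E$ **do**
2. &emsp; $\mathcal M\leftarrow\mathcal M(\mathcal H,\varphi,\mathcal E)$
3. &emsp; **if** $r$ is not given or (2) holds **then return** "no" and $\mathcal M$
4. **end for**
5. **return** "yes"

---

For the statements used in BCCD, only the extreme choices of $\mathcal E$ matter.

**Corollary 1.**

(i) A statement built with $\wedge$ and $\vee$ from atoms $x\Rightarrow y$ is entailed iff it holds in every core of every member of $[\mathcal G]$.

(ii) A statement built with $\wedge$ and $\vee$ from negated atoms $x\not\Rightarrow y$ is entailed iff it holds in every member of $[\mathcal G]$. The same is true at each $r$.

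*Proof.* Adding edges to $\mathcal E$ preserves statements of type (i), and deleting edges preserves those of type (ii). Now apply Theorem 1. For the last claim, each $\mathcal H\in[\mathcal G]$ is itself a MAG, and by F3 $\mathcal G$ is $r$-optimal for it for all $r$. □

Part (ii) with a single atom corresponds to Lemma 5 of Claassen and Heskes (2012). Part (i) is the matching complete rule for presence. It involves at most $(n!)^2$ cores: there are at most $n!$ members, and the $i$-th node in a topological order has at most $n-i$ hosts. Enumerating MAGs would instead involve $2^{\Theta(n^2)}$ graphs.

Some edges can be settled without any enumeration.

**Corollary 2.** Let $w\to v$ be compelled. Suppose no $u\in P(v)$ satisfies both $P(u)\subseteq P(v)$ and $w\in P(u)\cup\{u\}$. Then $\mathcal G$ entails $w\Rightarrow v$.

*Proof.* If the edge is excused, then $w\in\mathrm{fa}(u)$ for some $u\in P(v)$ with $u\lhd v$. By (1), $P(u)\subseteq P(v)$. The hypothesis forces $w\notin P(u)\cup\{u\}$, so $w$ lies in the chain component of $u$. But then $P(w)=P(u)\subseteq P(v)$, and $w$ itself violates the hypothesis. So the edge lies in every core. □

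**Example 2.** In the Y structure $a\to x\leftarrow b$, $x\to z$, Corollary 2 gives $x\Rightarrow z$, as found by Mani et al. (2006). It still does so after adding $a\to z$, which gives their near-Y structure.

## 5 The Cost of Completeness

Suppose $[\mathcal G]=\{\mathcal G\}$ and each node has at most one host. Sending each node to its host, if it has one, gives a core contained in all others. Entailment of $x\Rightarrow y$ is then a single reachability test. Two hosts per node are enough to make the problem hard.

**Theorem 2.** Deciding whether a DAG entails a causal statement is coNP-complete. It is coNP-hard already for a single atom $x\Rightarrow y$, and for DAGs that are alone in their class, have degree at most 27, and have at most two hosts per node. The same hardness holds when all variables are known to be binary.

*Proof.* A candidate in which the statement fails certifies non-entailment. It can be checked in polynomial time, because two DAGs are equivalent iff they have the same skeleton and v-structures. So the problem is in coNP.

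For hardness we use satisfiability with at most three literals per clause and at most three occurrences per variable, which is NP-complete (Tovey, 1984). After eliminating pure literals, we may assume that the formula is nonempty and every variable occurs with both signs.

*An allocation problem.* Create a *target* for each clause and each variable, and a *token* for each occurrence of a literal. A token has two targets, its clause and its variable. Each clause owns one *demand*, which lists the tokens of that clause. Each variable owns one demand for each pair of its occurrences with opposite signs, which lists those two tokens.

An *allocation* sends each token to at most one of its targets. It *meets* a demand if it sends a listed token to the owner.

The formula is satisfiable iff some allocation meets all demands. Given a satisfying assignment, send true occurrences to their clause and false ones to their variable. Conversely, if all demands are met, the occurrences sent to clauses cover every clause and include no opposite pair, so they can all be made true.

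*The graph.* Number the demands $w_1,\dots,w_p$ and the targets $t_1,\dots,t_q$. For a target $t$, let $U_t$ be its tokens and $W_t$ the demands that list one of them. Add a node $s_t$ and a set $B_t$ of 13 new parentless nodes. The DAG $\mathcal G$ has the following edges:

- $a\to x_0\leftarrow a'$, the path $x_0\to\dots\to x_p$, and $x_i\to w_i$ for $i\ge1$;
- an edge from each demand to each token it lists;
- edges into $s_t$ from $U_t$, and from the demands in $W_t$ not owned by $t$;
- edges into $t$ from $U_t\cup W_t\cup\{s_t\}\cup B_t$;
- the path $y_1\to\dots\to y_q$, and $t_j\to y_j$ for all $j$.

A token is listed by at most three demands, so $|U_t|\le3$ and $|W_t|\le9$. Targets have degree at most $3+9+1+13+1=27$, and all other nodes have degree at most 16.

Edges into $x_0$, edges into targets, and the edges $y_j\to y_{j+1}$ lie in v-structures. For every other edge $u\to v$, node $u$ has a parent $z$ that is not adjacent to $v$:

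- for $u=x_i$, any parent of $x_i$;
- for $u=w_i$, the node $x_i$;
- for a token $u$ and $v=s_t$, a demand owned by $t$ that lists $u$;
- for a target $u$, any node of $B_u$.

By induction in topological order, $z\to u$ is compelled, and so is $u\to v$, since reversing it would create a v-structure. Thus $[\mathcal G]=\{\mathcal G\}$.

The same parents $z$ show that $v$ is not a host of $u$ in these cases. Similarly, $x_i$ excludes a target as host of $w_i$, and $t_j$ excludes $y_{j+1}$ as host of $y_j$. So the only hosts are $x_0$, for $a$ and $a'$, and each target $t$, for the nodes of $U_t\cup\{s_t\}\cup B_t$.

It follows that each node has at most two hosts, and that $u\lhd v$ iff $\varphi(u)=v$. Only edges into $x_0$ or into a target can be excused. On the tokens, a nesting is exactly an allocation.

*Unsatisfiable formulas.* For every nesting, some demand $w_i$ with owner $t_j$ is not met. Node $w_i$ has no host, and none of its children is sent to $t_j$. So $w_i\to t_j$ is not excused, and the core contains

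$$x_0\to\dots\to x_i\to w_i\to t_j\to y_j\to\dots\to y_q .$$

By Corollary 1, $\mathcal G$ entails $x_0\Rightarrow y_q$, and in particular it does so for binary variables.

*Satisfiable formulas.* Let $\varphi$ consist of an allocation that meets all demands, together with $\varphi(s_t)=t$ for each $t$. The edge $s_t\to t$ is excused by clause 1. Clause 2 excuses the edges into $t$ from the parents of $s_t$ and from the demands owned by $t$. In the core $\mathcal E$, the parents of $t$ are therefore just $B_t$, so $x_0\not\Rightarrow y_q$.

It remains to verify (2) for $\mathcal M(\mathcal G,\varphi,\mathcal E)$ with binary variables. By the proof of Lemma 6, $\mathcal G=\mathcal G_\pi$ for a topological order $\pi$ of $\mathcal G$. We compare parameters district by district. A singleton contributes the same number in every order.

Each other district is a star $S=\{t\}\cup\varphi^{-1}(t)$, whose last node contributes $2^{|\mathrm{cl}(S)|-1}$ in every order. If $t$ is last, the other nodes contribute exactly what they do in $\mathcal G$, which is at most $3\cdot2^3+2^{12}<2^{13}$. If $t$ is not last, it alone adds at least $2^{|B_t|}=2^{13}$. So (2) holds, and $x_0\Rightarrow y_q$ is not entailed, even for binary variables. □

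## 6 Extensions and Open Problems

Theorem 1 determines everything an optimal uDAG implies about the causal relation among the observed variables, for any number of nodes. It also shows that, with multiplicities left unspecified, a local optimum of GES supports the same conclusions as a global optimum with the same graph. By Theorem 2, any sound polynomial-time set of rules must miss some entailed causal relation, unless P = NP.

Three questions remain. For prescribed multiplicities our characterization includes the optimization test (2), and we have shown only coNP-hardness, so the exact complexity of that version is open. We have not treated selection bias. Finally, our results concern optimality for the true distribution, and we have not measured how much the complete mapping helps on finite samples.
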